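\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}
\title{Linear Abstraction of Neural Networks without Error Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Linear abstraction shrinks a neural network by replacing neurons with linear
combinations of other neurons. For $L$ layers, the error bound of Chau,
K\v{r}et\'{i}nsk\'{y} and Mohr grows like $(\lambda\|W\|+\lambda\eta)^L$, where
$\eta$ depends on the coefficients of these combinations. We remove $\eta$.
Suppose that the activation is monotone and that, on a finite input set $X$, each
hidden layer stays close to a $k$-dimensional subspace. With $r\ge Ck$ neurons per
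layer we obtain, on every input of $X$ and at any depth, the bound with $\eta=0$ up
to a factor $3\sqrt{n_L}\,|X|^{Ck^2/r^2}$, where $n_L$ is the number of outputs.
Hence $O(k\sqrt{\log|X|})$ neurons remove the amplification. We prove a version for
spectral norms and show that there the exponent $k^2/r^2$ is optimal for
abstractions that simulate every layer. For such abstractions, the width needed on
arbitrary input sets is of order $k^2$.
\end{abstract}

\section{Introduction}

\subsubsection{Errors of Neural Network Abstractions}
An abstraction of a neural network is a smaller network whose neurons remain linked
to the original ones. An error bound is what allows conclusions to be carried back
along this link. Chau, K\v{r}et\'{i}nsk\'{y} and Mohr~\cite{ckm} keep $k$ neurons
per layer and express the others as linear combinations of them, up to a residual
$\epsilon$ on a set $X$ of inputs. Their main theorem bounds the output error on
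every $x\in X$ by
\begin{equation}\label{eq:old}
  \lambda\|W\|\,\epsilon\sum_{i=0}^{L-2}\bigl(\lambda\|W\|+\lambda\eta\bigr)^i .
\end{equation}
Here $\lambda$ is the Lipschitz constant of the activation, $\|W\|$ bounds the
weight matrices, and $\eta$ bounds the weights added by the replacement.

The term $\lambda\|W\|$ describes the sensitivity of the original network. The term
$\eta$ is created by the abstraction, and a small residual does not make it small.
Even if every layer of the network is non-expansive, \eqref{eq:old} can be
exponential in the depth, and so can the actual error. We ask how many neurons must
be kept to prevent this.

\subsubsection{Our Contribution}
We assume only that the residuals are small. For monotone activations, such as
ReLU, tanh and sigmoid, we construct an abstraction with $r\ge Ck$ neurons per layer
in which the exponential loss caused by $\eta$ is replaced by $|X|^{Ck^2/r^2}$. This
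factor depends on neither the depth nor the original width, and it is bounded once
$r$ is of order $k\sqrt{\log|X|}$.

The construction is random. A monotone activation can distort an error vector only
by shortening it, and we make this shortening pay for the sampling error. To do so,
we draw two sets of neurons and let each correct the other. Only the Gram matrix of
a $2k$-dimensional space then has to be sampled accurately. Its fluctuations can be
made of order $k/r$, which controls the moments of the error up to order $(r/k)^2$.

We also construct ReLU networks on which no choice of neurons and coefficients
avoids a loss polynomial in $|X|$.

\subsubsection{Summary}
We prove the following.
\begin{itemize}
\item An over-approximation guarantee without $\eta$ holds at width
  $O(k\sqrt{\log|X|})$. At width $k^2+k+1$ it holds for every Lipschitz activation
  and every input set (Theorem~\ref{th:main}).
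\item Up to a polynomial factor, the guarantee extends to all hidden neurons, and to
  the spectral and column-sum norms (Corollary~\ref{cor:norms}).
\item In that corollary, the exponent $k^2/r^2$ is optimal for the spectral norm.
  For both the spectral and the row-sum norm, a bound independent of $|X|$ requires
  width $\Omega(k^2)$ (Theorem~\ref{th:lower}).
\end{itemize}

\subsubsection{Related Work}
Linear abstraction~\cite{ckm} generalizes the merging of similar neurons, for which
error bounds are given in~\cite{deepabstract,prabhakar,ladner}. Pruning methods also
reconstruct a layer linearly from a subset of its
neurons~\cite{suzuki,chee,elhalabi}, with guarantees in mean square over the data.
Sampling methods~\cite{liebenwein,mussay} give guarantees for individual inputs, but
their errors do not scale with the residual. Wang, Wang and Ziyin~\cite{wang} obtain
uniform bounds for analytic networks by matching derivatives. We know of no earlier
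published bound that controls the error on each input by the residuals alone,
without an extra factor per layer.

The closest work in method is that of Shamir~\cite{shamir}, who compresses networks
of bounded spectral and Frobenius norm with no accumulation over the depth. He
corrects a least-squares estimate with a second sample and charges the variance to
the squared norm lost in a layer. Both ideas appear in our Lemma~\ref{lem:layer}.
His error is measured in mean square and scales with the input, whereas we need high
moments of an error that scales with the residual. Exchanging the roles of two
samples is known in statistics as cross-fitting~\cite{crossfit}.

Our sampling tool is a randomized form of the discrepancy walks of Reis and
Rothvoss~\cite{rr} and Lau, Wang and Zhou~\cite{lwz}, with the barrier
of~\cite{bss}. The fact that a fixed quadratic form can be preserved better than the
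whole spectrum is known from spectral sketches~\cite{chu,lwz}, and unbiased
sparsifiers are studied in~\cite{ercan}. We prove the version we need and claim no
novelty for it. The deterministic case of Theorem~\ref{th:main} uses Sloan's
hyperinterpolation~\cite{sloan}. Diagonally weighted norms are standard in Lipschitz
certification~\cite{fazlyab}.

\section{Preliminaries}

A network $N$ has layers $1,\dots,L$ of sizes $n_1,\dots,n_L$, and $|N|$ neurons in
total. Layers $2,\dots,L-1$ are hidden. On input $x$ it computes
\[
 z^{(1)}=x,\qquad z^{(\ell+1)}=\phi\bigl(W^{(\ell)}z^{(\ell)}+b^{(\ell+1)}\bigr),
 \qquad N(x)=z^{(L)} .
\]
The activation $\phi$ acts coordinatewise and is $\lambda$-Lipschitz. It may differ
between layers. We call it \emph{monotone} if it is non-decreasing.

For a matrix, $\|W\|_p$ is the operator norm on $\ell_p$, so $\|W\|_\infty$ is the
largest absolute row sum. We write $|W|$ for the matrix of absolute values and
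$\|W\|_F$ for the Frobenius norm. For a vector, $|v|$ is the Euclidean norm. For
weights $\mu\ge0$, put $\|v\|_\mu^2=\sum_j\mu_jv_j^2$ and
$\mathrm{mass}(\mu)=\sum_j\mu_j$. Unit vectors are denoted by $\mathbf e_i$, and
$[K]=\{1,\dots,K\}$. Running times refer to exact real linear algebra.

\subsection{Abstractions and Residuals}

\begin{definition}[Linear Abstraction]
A linear abstraction $\tilde N$ of width $r$ specifies, for each hidden layer, a
basis $B^{(\ell)}$ of at most $r$ neurons and a matrix
$A^{(\ell)}\in\R^{n_\ell\times n_\ell}$ whose columns outside $B^{(\ell)}$ vanish.
With $\hat z^{(1)}=x$ and $A^{(L)}=I$, it computes
\[
 \tilde z^{(\ell+1)}=\phi\bigl(W^{(\ell)}\hat z^{(\ell)}+b^{(\ell+1)}\bigr),\qquad
 \hat z^{(\ell+1)}=A^{(\ell+1)}\tilde z^{(\ell+1)},\qquad
 \tilde N(x)=\hat z^{(L)} .
\]
Its \emph{simulation error} on $X$ is
$\sup_{x\in X}\max_\ell\|\hat z^{(\ell)}(x)-z^{(\ell)}(x)\|_\infty$.
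\end{definition}

Only the basis neurons have to be evaluated. Thus $\tilde N$ is an ordinary network
on these neurons, with their original biases and with weights taken from
$W^{(\ell)}A^{(\ell)}$. The replacement rule of~\cite{ckm} is the case in which
$A^{(\ell)}$ leaves the basis coordinates unchanged. We allow these to be corrected
as well, which affects neither the size nor the form of $\tilde N$. If the submatrix
of $W^{(\ell)}$ with the kept rows and the removed columns has full row rank, the
original rule produces the same weights for suitable coefficients.

\paragraph{Residuals}
Given a subspace $E^{(\ell)}\subseteq\R^{n_\ell}$ for each hidden layer, let
$\bar z^{(\ell)}(x)$ be a point of $E^{(\ell)}$ nearest to $z^{(\ell)}(x)$ in the
maximum norm. For $\ell\in\{1,L\}$ put $\bar z^{(\ell)}=z^{(\ell)}$. The
\emph{residual} is
\[
 \epsilon^{(\ell)}(x)=\|z^{(\ell)}(x)-\bar z^{(\ell)}(x)\|_\infty .
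\]
Throughout, $\dim E^{(\ell)}\le k$ and $k\ge1$.

\paragraph{The Earlier Guarantee}
Theorem~1 of~\cite{ckm} has two hypotheses. The first is that
$|z_i^{(\ell)}(x)-\sum_{j\in B^{(\ell)}}\alpha^{(\ell)}_{i,j}z_j^{(\ell)}(x)|
\le\epsilon$ for all replaced neurons $i$ and all $x\in X$. It gives
$\epsilon^{(\ell)}(x)\le\epsilon$ for the subspace defined by the equations
$v_i=\sum_j\alpha^{(\ell)}_{i,j}v_j$, which has dimension $|B^{(\ell)}|$. The second
is the bound $\eta$ on the added weights, which we do not use. The proof
in~\cite{ckm} estimates errors neuron by neuron. We therefore read both $\|W\|$ and
$\eta$ in~\eqref{eq:old} as bounds on absolute row sums. The column-sum reading is
treated in Corollary~\ref{cor:norms}.

\section{Stable Linear Abstraction}

The coefficients of an abstraction act on the errors inherited from earlier layers
as well as on the true activations. A small residual says nothing about the former.

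\paragraph{Example}
Let each hidden layer receive a number $t$, compute $z_1=\ReLU(t-1)$ and
$z_2=\ReLU(t)$, and pass on $z_2$. Then $\lambda\|W\|_\infty=1$. On
$X=\{2,2+\epsilon\}$ we have $|z_2-2z_1|\le\epsilon$ in every hidden layer.
Replacing $z_2$ by $2z_1$ turns each layer into $t\mapsto2(t-1)$, and the output
error is $(2^{L-2}-1)\epsilon$. Here it would suffice to keep $z_2$ instead.
Section~\ref{sec:lower} shows that in general no basis of size $k$ will do.

\medskip
We first choose the neurons (Section~\ref{sec:basis}), then the coefficients
(Section~\ref{sec:coeff}), and then replace all layers at once
(Section~\ref{sec:repl}).

\subsection{Finding the Basis}\label{sec:basis}

The basis will be the union of the supports of two independent samples of the
following kind.

\begin{lemma}[Sampling]\label{lem:sample}
There is an absolute constant $C_0\ge1$ with the following property. Let
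$\mu\in\R^n_{>0}$ and $u_1,\dots,u_n\in\R^d$ satisfy $\sum_j\mu_ju_ju_j^\top=I$, and
let $r\ge C_0d$. One can sample in polynomial time weights $\nu\in\R^n_{\ge0}$ such
that, with $\Delta=\sum_j\nu_ju_ju_j^\top-I$:
\begin{enumerate}
\item[(i)] in every outcome, $\nu$ has at most $r$ non-zero entries,
 $\mathrm{mass}(\nu)=\mathrm{mass}(\mu)$ and $\|\Delta\|_2\le1/8$;
\item[(ii)] for every $M\in\R^{d\times d}$,
 $\ \E\exp\langle M,\Delta\rangle\le\exp\bigl(C_0(d/r)^2\|M\|_F^2\bigr)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sample}. Since (i) never fails, the analysis of
the output needs no union bound over the layers.

\subsection{Finding the Coefficients}\label{sec:coeff}

Consider one layer with weights $\mu>0$ and two subspaces $E,F$ of dimension at most
$k$. The activations lie near $E$, and the incoming errors will lie in $F$. Let the
columns of $U\in\R^{n\times d}$ be a $\mu$-orthonormal basis of $E+F$, so that
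$d\le2k$. Apply Lemma~\ref{lem:sample} twice, independently, to the rows of $U$ with
budget $\lfloor r/2\rfloor$. This gives $\nu_1,\nu_2$ and $\Delta_1,\Delta_2$. Put
\[
 S_i=U^\top\diag(\nu_i),\qquad R_i=(I+\Delta_i)^{-1}S_i .
\]
Both maps estimate the coordinates of a vector in the basis $U$. The map $S_i$ is
linear in the sample but has error $\Delta_i$ on $E+F$. The least-squares map $R_i$
is exact there. We correct each $S_i$ using the other sample:
\begin{equation}\label{eq:T}
 T=\tfrac12(S_1-\Delta_1R_2)+\tfrac12(S_2-\Delta_2R_1),\qquad A=\Pi\,U\,T,
\end{equation}
where $\Pi$ is the $\mu$-orthogonal projection onto $E$. From now on,
\[
 C=180\,C_0,\qquad q=\frac{r^2}{Ck^2}.
\]

\begin{lemma}[Error of One Layer]\label{lem:layer}
Let $r\ge Ck$. The matrix $A$ in~\eqref{eq:T} has at most $r$ non-zero columns, and:
\begin{enumerate}
\item[(i)] $A$ maps into $E$, and $Av=v$ for $v\in E$;
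\item[(ii)] $\|Av\|_\mu\le\frac65\,\mathrm{mass}(\mu)^{1/2}\|v\|_\infty$ for all $v$;
\item[(iii)] if $f\in F$ and $e_j=\theta_jf_j$ with fixed $\theta_j\in[0,1]$, then
 $\E\|Ae\|_\mu^q\le\|f\|_\mu^q$.
\end{enumerate}
There is also a deterministic matrix $A$ with at most $k^2+k+1$ non-zero columns
that satisfies (i) and (ii), and for which $\|Ae\|_\mu\le\|f\|_\mu$ whenever
$f\in F$ and $|e_j|\le|f_j|$ for all $j$.
\end{lemma}

The proof is in Appendix~\ref{app:layer}. The constant in (iii) is exactly $1$, so
the inequality can be iterated through any number of layers.

\subsection{Replacement}\label{sec:repl}

A \emph{weighting} of $N$ is a sequence of positive vectors
$\mu^{(2)},\dots,\mu^{(L)}$ such that
\begin{equation}\label{eq:weighting}
 \|\lambda W^{(\ell)}v\|_{\mu^{(\ell+1)}}\le\|v\|_{\mu^{(\ell)}}
 \qquad\text{for all $v$ and $2\le\ell<L$.}
\end{equation}
Given a weighting, draw the matrices $A^{(\ell)}$ of the hidden layers independently
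from Lemma~\ref{lem:layer}, with $\mu=\mu^{(\ell)}$, $E=E^{(\ell)}$ and
$F=W^{(\ell-1)}E^{(\ell-1)}$. For $\ell=2$ take $F=\{0\}$.

\begin{proposition}[Error on a Single Input]\label{prop:moment}
Let $\phi$ be monotone and $r\ge Ck$. For every $x\in\R^{n_1}$ and $2\le\ell\le L$,
\[
 \Bigl(\E\|\hat z^{(\ell)}(x)-\bar z^{(\ell)}(x)\|_{\mu^{(\ell)}}^q\Bigr)^{1/q}
 \le\tfrac65\,\Gamma(x),
\]
where
\[
 \Gamma(x)=\sum_{j=2}^{L}\mathrm{mass}(\mu^{(j)})^{1/2}
 \Bigl(\epsilon^{(j)}(x)+\lambda\|W^{(j-1)}\|_\infty\,\epsilon^{(j-1)}(x)\Bigr).
\]
With the deterministic matrices of Lemma~\ref{lem:layer}, the same bound holds for
the error itself, for every Lipschitz activation.
\end{proposition}

Propagating weights backwards from the output yields our main result.

\begin{theorem}[Over-approximation without Amplification]\label{th:main}
Let $N$ have a $\lambda$-Lipschitz activation, and put
$a=\lambda\max_\ell\|W^{(\ell)}\|_\infty$. Let subspaces $E^{(\ell)}$ of dimension
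at most $k$ and a non-empty input set $X$ be given. There is a linear abstraction of
width $r$ such that, for every $x\in X$,
\begin{equation}\label{eq:new}
 \|\tilde N(x)-N(x)\|_\infty\le
 3\sqrt{n_L}\;\chi\sum_{\ell=2}^{L-1}a^{L-\ell}\epsilon^{(\ell)}(x),
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\phi$ is monotone, $X$ is finite, $r\ge Ck$, and $\chi=|X|^{Ck^2/r^2}$;
\item[(b)] $r\ge k^2+k+1$ and $\chi=1$.
\end{enumerate}
In case (a), $3\chi\le4$ as soon as $r\ge Ck\sqrt{1+\ln|X|}$. The abstraction is
computed in polynomial time, with success probability at least $1/2$ in case (a) and
deterministically in case (b).
\end{theorem}

Each residual is thus multiplied by the norms of the original layers that follow it,
and the whole sum is multiplied once by $3\sqrt{n_L}\,\chi$. The construction sees
$X$ only through the subspaces, so it also applies to unseen inputs. In case (a),
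any fixed $x\in\R^{n_1}$ satisfies~\eqref{eq:new}, with $\chi=1$ and its own
residuals, except with probability at most $(4/5)^q$.

Other weightings give other norms and control the hidden neurons too.

\begin{corollary}[Other Norms and Hidden Neurons]\label{cor:norms}
Let $p\in\{1,2,\infty\}$ and $a_p=\max\{1,\lambda\max_\ell\|W^{(\ell)}\|_p\}$.
Suppose that all residuals on $X$ are at most $\epsilon$. In both cases of
Theorem~\ref{th:main}, there is an abstraction of width $r$ with simulation error at
most $4|N|^4\chi\,a_p^L\,\epsilon$.
\end{corollary}

These three statements are proved in Appendix~\ref{app:main}.

\paragraph{Comparison to the Earlier Guarantee}
Under the first hypothesis of~\cite{ckm}, and at width $O(k\sqrt{1+\ln|X|})$, the
bounds~\eqref{eq:old} and~\eqref{eq:new} become, respectively,
\[
 a\epsilon\sum_{i=0}^{L-2}(a+\lambda\eta)^i
 \qquad\text{and}\qquad
 4\sqrt{n_L}\;a\epsilon\sum_{i=0}^{L-3}a^i .
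\]
For $a=1$ the new bound is linear in the depth, while the old one is exponential for
every $\eta>0$. For $a<1$ the new bound is independent of the depth. In exchange, we
choose a new and larger basis and lose the factor $4\sqrt{n_L}$. For shallow networks
or very small $\eta$, the earlier bound can therefore be the smaller one.

\section{Lower Bounds}\label{sec:lower}

We now show that the larger basis and the factor $\chi$ are needed. The next theorem
allows arbitrary bases and arbitrary coefficients, chosen with full knowledge of $N$
and $X$. In particular, it applies to the rule of~\cite{ckm}.

\begin{theorem}[Unavoidable Amplification]\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let
$k\le r\le ck^2$. In each case below there are a ReLU network $N$ with
$\|W^{(\ell)}\|_p\le1$ for all $\ell$, a set $X$ of at most $m$ inputs, and
subspaces of dimension at most $k$ with residuals at most $1$ on $X$, such that
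every linear abstraction of width $r$ has simulation error at least $\tau$:
\begin{enumerate}
\item[(a)] $p=2$, any $m\ge k^4$, $|N|=O(k^2\log m)$, and
 $\tau=\frac18m^{ck^2/r^2}-1$;
\item[(b)] $p=\infty$, any $m$ large enough in terms of $k$, $|N|=O_k(\log m)$, and
 $\tau=m^{c/r}$.
\end{enumerate}
\end{theorem}

Since $|N|$ is logarithmic in $m$, the exponent of $|X|$ in
Corollary~\ref{cor:norms} is optimal up to a constant for $p=2$, throughout
$Ck\le r\le ck^2$. Part (a) also shows that a simulation error polynomial in $|N|$
requires
\[
 r=\Omega\Bigl(k\min\Bigl\{k,\sqrt{\log m/\log(k\log m)}\Bigr\}\Bigr).
\]
For $p=\infty$, the best exponent lies between $c/r$ and $Ck^2/r^2$. For both norms
it is positive up to width $ck^2$ and zero from width $k^2+k+1$ on.

The networks contain layers arranged as arrays. In some column the abstraction keeps
few neurons. A suitable input switches this column off while making the kept neurons
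unrepresentative of it, and the abstraction extrapolates in the wrong direction. In
(a), with $K$ of order $r/k$, such an input is specified by $O(K)$ bits and
increases a perturbation by a factor $1+\Omega(1/K)$. A constant gain thus costs
$O(K^2)$ bits, which explains the exponent. Appendix~\ref{app:lower} has the proof.

\section{Conclusions}

The coefficient term $\eta$ can be removed from the error bound for linear
abstraction. For monotone activations, what remains is a factor $|X|^{O(k^2/r^2)}$
that does not depend on the depth, and for the spectral norm this exponent is
optimal.

Our constants are large, and we have not tested the construction experimentally. The
lower bounds concern abstractions that simulate every layer. They do not cover
networks that reproduce only the output. We leave open the exact exponent for the
row-sum norm, and whether Theorem~\ref{th:main}(a) needs monotonicity.

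\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

We remove a quarter of the support in each round. We use the following fact.

\paragraph{A Subspace on Which a Form Is Small}
Let $Q$ be a positive semidefinite quadratic form on $\R^s$ with
$\sum_j\sqrt{Q(\mathbf e_j)}\le S$, and put $\theta=64S/s$. Then
$Q(b)\le\theta^2|b|^2$ on a subspace of codimension at most $s/32$. Indeed, at most
$s/64$ coordinates have $\sqrt{Q(\mathbf e_j)}>\theta$. The restriction of $Q$ to
the other coordinates has trace at most $\theta S$, so at most $s/64$ of its
eigenvalues exceed $\theta^2$.

\paragraph{One Round}
Suppose that the current weights $\nu$ have support $[s]$ with
$s\ge\max\{d,64\}$, and that $G_j=\nu_ju_ju_j^\top$ satisfy
$\sum_jG_j\preceq2I$. Write $G(y)=\sum_jy_jG_j$ and
$\hat G(y)=\diag(G(y),-G(y))$. Put
\[
 \Phi=2\sqrt{ds},\qquad\gamma=\frac1{8s},\qquad\delta=2\gamma^2(128/s)^2\Phi .
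\]
We maintain $y\in[-1,1]^s$ and a number $\beta$ with
\begin{equation}\label{eq:barrier}
 \beta I\succ\hat G(y),\qquad\tr(\beta I-\hat G(y))^{-1}\le\Phi .
\end{equation}
Initially $y=0$ and $\beta=\sqrt{d/s}$. A coordinate is \emph{frozen} if it equals
$\pm1$. While more than $s/4$ coordinates are not frozen, we take the following
step.

Increase $\beta$ by $\delta$, and let $R=(\beta I-\hat G(y))^{-1}$ for the new
$\beta$. Since $1/t-1/(t+\delta)\ge\delta/(t+\delta)^2$ for $t>0$, we have
\begin{equation}\label{eq:shift}
 \tr R+\delta\tr R^2\le\Phi .
\end{equation}
Consider the forms $Q_1(b)=\|R^{1/2}\hat G(b)R\|_F^2$ and $Q_2(b)=\|G(b)\|_F^2$. As
$R$ is block diagonal, with $\bar G_j=\diag(G_j,G_j)$ we have
\[
 Q_1(\mathbf e_j)=\|R^{1/2}\bar G_jR\|_F^2\le\tr(R\bar G_j)\tr(R^2\bar G_j).
\]
Cauchy--Schwarz gives $\sum_j\sqrt{Q_1(\mathbf e_j)}\le2\sqrt{\Phi\tr R^2}$. Also
$\sum_j\sqrt{Q_2(\mathbf e_j)}=\sum_j\tr G_j\le2d$. By the fact above, on a subspace
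of codimension at most $s/16$,
\begin{equation}\label{eq:flat}
 Q_1(b)\le(128/s)^2\,\Phi\,\tr(R^2)\,|b|^2,\qquad Q_2(b)\le(128d/s)^2|b|^2 .
\end{equation}
Require further that $b$ vanish on the frozen coordinates, that $b$ be orthogonal to
$\one$, $\nu$ and $y$, and that $\tr(R^2\hat G(b))=0$. The resulting subspace
$\mathcal H$ has dimension at least $s/4-s/16-4\ge s/8$.

Choose $b$ uniformly from an orthonormal basis of $\mathcal H$. The numbers
$t\in[-\gamma,\gamma]$ with $y+tb\in[-1,1]^s$ form an interval with $0$ in its
interior. Choose one of its endpoints $t$, with probabilities such that $\E t=0$,
and replace $y$ by $y+tb$.

\paragraph{The Invariant}
We have $\|R\|_2\le\Phi\le2s$ and $\|\hat G(b)\|_2\le2$. So
$Z=tR^{1/2}\hat G(b)R^{1/2}$ has norm at most $1/2$, and
$0\prec(I-Z)^{-1}\preceq I+Z+2Z^2$. The new inverse in~\eqref{eq:barrier} is
$R^{1/2}(I-Z)^{-1}R^{1/2}$. By~\eqref{eq:flat} and~\eqref{eq:shift}, its trace is at
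most
\[
 \tr R+t\tr(R^2\hat G(b))+2t^2Q_1(b)\le\tr R+\delta\tr R^2\le\Phi .
\]
Hence~\eqref{eq:barrier} is preserved.

Each step increases $|y|^2$ by $t^2$, and either $|t|=\gamma$ or a coordinate
freezes. There are therefore at most $s/\gamma^2+s\le2s/\gamma^2$ steps. At the end,
\begin{equation}\label{eq:roundnorm}
 \|G(y)\|_2\le\beta\le(1+2^{17})\sqrt{d/s}.
\end{equation}
At least $3s/4$ coordinates are frozen and $\sum_jy_j=0$, so at least $s/4$
coordinates equal $-1$. Also $\sum_j\nu_jy_j=0$.

\paragraph{Exponential Moments}
Fix $M$, and put $\psi(b)=\langle M,G(b)\rangle$ and $\rho=128(d/s)\|M\|_F$. We
claim that the final $y$ satisfies
\begin{equation}\label{eq:roundmgf}
 \E e^{\psi(y)}\le e^{16\rho^2}.
\end{equation}
If $\gamma\rho>1$, this follows from $\psi(y)\le2d\|M\|_F=s\rho/64\le\rho^2$.
Suppose that $\gamma\rho\le1$. By~\eqref{eq:flat}, the functional $\psi$ has norm at
most $\rho$ on $\mathcal H$. Given the past and $b$, Hoeffding's lemma yields
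\[
 \E e^{t\psi(b)}\le e^{\gamma^2\psi(b)^2/2}\le1+\gamma^2\psi(b)^2 .
\]
The average of the right side over the basis of $\mathcal H$ is at most
$1+8\gamma^2\rho^2/s$. Multiplying over at most $2s/\gamma^2$ steps
gives~\eqref{eq:roundmgf}.

\paragraph{All Rounds}
Start with $\nu=\mu$. While the support has size greater than $r$, perform a round
and replace $\nu_j$ by $(1+y_j)\nu_j$. This preserves the mass and adds $G(y)$ to
$\Delta$. The support sizes $s_1,s_2,\dots$ at the starts of the rounds exceed $r$
and satisfy $s_{i+1}\le3s_i/4$. Thus, in every outcome,
\[
 \sum_i\sqrt{d/s_i}\le8\sqrt{d/r},\qquad\sum_i(d/s_i)^2\le3(d/r)^2 .
\]
For large $C_0$, the first bound and~\eqref{eq:roundnorm} show inductively that
$\|\Delta\|_2\le1/8$ throughout. This justifies $\sum_jG_j\preceq2I$ in each round
and proves (i). By~\eqref{eq:roundmgf}, the quantity
$\exp\bigl(\langle M,\Delta\rangle-2^{18}\|M\|_F^2\sum_i(d/s_i)^2\bigr)$, with the
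sum taken over completed rounds, is a supermartingale starting at $1$. The second
bound now gives (ii). \qed

\section{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

If $E+F=\{0\}$, then $A=0$ and there is nothing to prove. Otherwise the columns of
$T$ vanish outside the supports of $\nu_1$ and $\nu_2$. We have $S_iU=I+\Delta_i$
and $R_iU=I$, hence $TU=I$. This gives (i).

The matrix $V_i=U^\top\diag(\nu_i)^{1/2}$ satisfies $V_iV_i^\top=I+\Delta_i$. Since
$\|\Delta_i\|_2\le1/8$, it follows that
\begin{equation}\label{eq:SR}
 |S_iv|^2\le\tfrac98\|v\|_{\nu_i}^2,\qquad|R_iv|^2\le\tfrac87\|v\|_{\nu_i}^2 .
\end{equation}
As $\sqrt{9/8}+\frac18\sqrt{8/7}<\frac65$, we obtain
\begin{equation}\label{eq:Tnorm}
 |Tv|\le\tfrac35\bigl(\|v\|_{\nu_1}+\|v\|_{\nu_2}\bigr),\qquad
 |Tv|^2\le\tfrac34\bigl(\|v\|_{\nu_1}^2+\|v\|_{\nu_2}^2\bigr).
\end{equation}
Now (ii) follows from $\|Av\|_\mu\le|Tv|$ and
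$\mathrm{mass}(\nu_i)=\mathrm{mass}(\mu)$.

For (iii), we may assume that $f=Uw$ with $|w|=1$. Put $g=f-e$. Since
$\theta_j\in[0,1]$, we have $f_jg_j\ge g_j^2$ for every $j$. Therefore
\[
 \langle w,S_ig\rangle=\sum_j(\nu_i)_jf_jg_j\ge\|g\|_{\nu_i}^2 .
\]
Together with $Te=w-Tg$, \eqref{eq:T} and~\eqref{eq:Tnorm}, this gives
\[
 |Te|^2=1-2\langle w,Tg\rangle+|Tg|^2\le1+Y_1+Y_2,
\]
where
\[
 Y_1=\langle w,\Delta_1R_2g\rangle-\tfrac14\|g\|_{\nu_2}^2,\qquad
 Y_2=\langle w,\Delta_2R_1g\rangle-\tfrac14\|g\|_{\nu_1}^2 .
\]
Consequently
\[
 \|Ae\|_\mu^q\le|Te|^q\le\exp\bigl(\tfrac q2(Y_1+Y_2)\bigr)
 \le\tfrac12\bigl(\exp(qY_1)+\exp(qY_2)\bigr).
\]
Condition on $\nu_2$, and apply Lemma~\ref{lem:sample}(ii) to $\Delta_1$ with
$M=q\,w(R_2g)^\top$. The constant there is at most $C_0(6k/r)^2=1/(5q)$.
By~\eqref{eq:SR},
\[
 \E\bigl[\exp(qY_1)\mid\nu_2\bigr]\le
 \exp\Bigl(q\Bigl(\frac8{35}-\frac14\Bigr)\|g\|_{\nu_2}^2\Bigr)\le1 .
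\]
The same holds for $Y_2$, which proves (iii).

For the deterministic matrix, require of $\nu\ge0$ that it have the mass of $\mu$,
and that $\|v\|_\nu=\|v\|_\mu$ for all $v\in E$ and all $v\in F$. These are at most
$k(k+1)+1$ linear equations, and $\mu$ solves them. By Carath\'eodory's theorem for
cones, there is a solution with at most that many non-zero entries, and it can be
found by elimination. Let $U_E$ be a $\mu$-orthonormal basis of $E$. It is also
$\nu$-orthonormal. Put $A=U_EU_E^\top\diag(\nu)$. Then (i) holds, and Bessel's
inequality gives $\|Av\|_\mu\le\|v\|_\nu$. This implies (ii), as well as
$\|Ae\|_\mu\le\|e\|_\nu\le\|f\|_\nu=\|f\|_\mu$. \qed

\section{Proofs of Proposition~\ref{prop:moment}, Theorem~\ref{th:main} and
Corollary~\ref{cor:norms}}\label{app:main}

\begin{proof}[of Proposition~\ref{prop:moment}]
Fix $x$ and put $u^{(\ell)}=\hat z^{(\ell)}-\bar z^{(\ell)}$. Then $u^{(1)}=0$, and
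$u^{(\ell)}\in E^{(\ell)}$ for hidden layers. For $\ell\ge2$, write $W=W^{(\ell-1)}$
and $b=b^{(\ell)}$, and define
\begin{align*}
 f&=\lambda Wu^{(\ell-1)},\\
 e&=\phi(W\hat z^{(\ell-1)}+b)-\phi(W\bar z^{(\ell-1)}+b),\\
 \xi&=\phi(W\bar z^{(\ell-1)}+b)-\bar z^{(\ell)} .
\end{align*}
Since $A^{(\ell)}$ fixes $\bar z^{(\ell)}$, we have
$u^{(\ell)}=A^{(\ell)}e+A^{(\ell)}\xi$. Comparing both terms of $\xi$ with
$z^{(\ell)}$ gives
\[
 \|\xi\|_\infty\le\epsilon^{(\ell)}(x)+\lambda\|W\|_\infty\epsilon^{(\ell-1)}(x).
\]
Monotonicity and the Lipschitz bound give $e_j=\theta_jf_j$ with $\theta_j\in[0,1]$.

The vectors $e$ and $f$ are determined by the earlier layers, and for a hidden layer
$f$ lies in the subspace $F$ used to draw $A^{(\ell)}$. We can thus apply
Lemma~\ref{lem:layer}(iii) conditionally on the earlier layers. With (ii) and
Minkowski's inequality, we get
\[
 \bigl(\E\|u^{(\ell)}\|_{\mu^{(\ell)}}^q\bigr)^{1/q}\le
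 \bigl(\E\|f\|_{\mu^{(\ell)}}^q\bigr)^{1/q}
 +\tfrac65\,\mathrm{mass}(\mu^{(\ell)})^{1/2}\|\xi\|_\infty .
\]
This also holds for $\ell=L$, where $A^{(L)}=I$. For $\ell=2$ we have $f=0$. For
$\ell>2$, \eqref{eq:weighting} gives
$\|f\|_{\mu^{(\ell)}}\le\|u^{(\ell-1)}\|_{\mu^{(\ell-1)}}$. Induction proves the
claim. For a general Lipschitz activation we still have $|e_j|\le|f_j|$, and the
same argument applies to the deterministic matrices without expectations. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Working backwards, delete every hidden neuron whose outgoing weights all vanish, and
project $E^{(\ell)}$ onto the remaining coordinates. The output is unchanged, and no
residual increases. If a layer becomes empty, the network is constant and the claim
is trivial. Otherwise the vectors
\[
 \mu^{(L)}=\one,\qquad\mu^{(\ell)}=a\lambda\,|W^{(\ell)}|^\top\mu^{(\ell+1)}
\]
are positive. By Cauchy--Schwarz,
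\begin{equation}\label{eq:cs}
 (\lambda W^{(\ell)}v)_i^2\le a\sum_j\lambda|W^{(\ell)}_{ij}|\,v_j^2 ,
\end{equation}
so they form a weighting. Moreover
$\mathrm{mass}(\mu^{(\ell)})\le n_L\,a^{2(L-\ell)}$. Writing
$\Sigma(x)=\sqrt{n_L}\sum_{\ell=2}^{L-1}a^{L-\ell}\epsilon^{(\ell)}(x)$, we get
$\Gamma(x)\le2\Sigma(x)$.

Proposition~\ref{prop:moment} with $\ell=L$ now gives (b). In case (a) it gives
\[
 \bigl(\E\|\tilde N(x)-N(x)\|_\infty^q\bigr)^{1/q}\le\tfrac{12}5\,\Sigma(x).
\]
By Markov's inequality, for any $\chi>0$ the error at $x$ exceeds $3\chi\Sigma(x)$
with probability at most $(4/5)^q\chi^{-q}$. For $\chi=|X|^{1/q}$, the sum of these
probabilities over $X$ is at most $(4/5)^q\le1/2$, because $q\ge C$. Finally, if
$r\ge Ck\sqrt{1+\ln|X|}$, then $\chi\le\exp(1/C)\le4/3$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:norms}]
Write $a=a_p$ and $n=|N|$. We use the following weightings.
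\begin{itemize}
\item For $p=2$, take $\mu^{(\ell)}=a^{2(L-\ell)}\one$.
\item For $p=\infty$, take $\mu^{(L)}=\one$ and
 $\mu^{(\ell)}=\one+a\lambda|W^{(\ell)}|^\top\mu^{(\ell+1)}$, and use~\eqref{eq:cs}.
\item For $p=1$, let $\rho^{(2)}=\one$ and
 $\rho^{(\ell+1)}=\one+(\lambda/a)|W^{(\ell)}|\rho^{(\ell)}$. Then
 $1\le\rho^{(\ell)}_j\le\|\rho^{(\ell)}\|_1\le n$. Take
 $\mu^{(\ell)}_j=a^{2(L-\ell)}/\rho^{(\ell)}_j$. Cauchy--Schwarz gives
 \[
 (\lambda W^{(\ell)}v)_i^2\le
 a\rho_i^{(\ell+1)}\sum_j\lambda|W^{(\ell)}_{ij}|\,v_j^2/\rho_j^{(\ell)},
 \]
 and summing with the weights $\mu_i^{(\ell+1)}$ gives~\eqref{eq:weighting}.
\end{itemize}
In all cases $\mu^{(\ell)}_j\ge1/n$,
$\mathrm{mass}(\mu^{(\ell)})\le na^{2(L-\ell)}$ and
$\lambda\|W^{(\ell)}\|_\infty\le na$. So $\Gamma(x)\le2n^{5/2}a^L\epsilon$ on $X$.
In case (a), sum the $q$th moments in Proposition~\ref{prop:moment} over the at most
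$n|X|$ pairs $(\ell,x)$. For some outcome, all these pairs satisfy
\[
 \|\hat z^{(\ell)}(x)-\bar z^{(\ell)}(x)\|_\infty
 \le\sqrt n\,(n|X|)^{1/q}\cdot\tfrac{12}5n^{5/2}a^L\epsilon
 \le3n^4\chi a^L\epsilon .
\]
In case (b) the last bound holds directly. Adding the residual completes the proof.
\qed
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We first reduce the theorem to a statement about products of matrices in which
groups of coordinates can be switched off. We then give two constructions.

\subsection{Gated Chains}

A \emph{gated chain} of size $g$ has levels $0,\dots,H$ of dimensions $d_h$, with
$d_0\le g$, and matrices $P_h\in\R^{d_h\times d_{h-1}}$ with $\|P_h\|_p\le1$. The
coordinates of each level $h\ge1$ are partitioned into at most $g$ \emph{groups},
and the level is declared \emph{narrow} or \emph{wide}. The groups of a narrow level
are singletons. Levels $1$ and $H$, and every level directly before a wide one, are
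narrow. Let $F_h$ be the span of the columns of $P_h$ and the indicator vectors of
the groups. Then $\dim F_h\le2g$, and $F_h=\R^{d_h}$ on narrow levels.

The chain comes with a finite set $\Omega$ of \emph{schedules}. A schedule $\omega$
closes some groups at each level, and $D_h^\omega$ is the diagonal $0/1$ matrix that
sets these groups to zero. Put $D_0^\omega=I$. We require the following.
\begin{enumerate}
\item[(G1)] The schedule that closes nothing is in $\Omega$. The vector
 $P_hD_{h-1}^\omega\one$ is constant on each group, and for each group this constant
 takes at most four values as $\omega$ varies.
\item[(G2)] For a wide level $h$, the space $\R^{d_h}$ is spanned by $F_h$ and the
 vectors $D_h^\omega P_h\cdots D_1^\omega P_1\mathbf e_i$, where $i\in[d_0]$ and
 $\omega$ closes nothing in earlier wide levels.
\end{enumerate}
Given a set $B_h$ of coordinates for each wide level, a \emph{run} consists of a
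schedule $\omega$, a unit vector $v_0=\mathbf e_i$, and vectors $v_h\in F_h$. On a
narrow level, $v_h$ must equal $D_h^\omega P_hv_{h-1}$. On a wide level, it must
agree with that vector on $B_h$. The \emph{gain} of the run is $\|v_H\|_\infty$.

\begin{lemma}[From Chains to Networks]\label{lem:chain}
Let $\tau\ge0$. Suppose that every choice of sets with $|B_h|\le r$ admits a run of
gain greater than $4\tau+2$. Then there are a ReLU network with layers $0,\dots,H$
of sizes at most $d_h+20g$ and weights of $p$-norm at most $1$, a set $X$ with
\[
 |X|\le(g+1)\bigl(|\Omega|+(2g+1)H\bigr),
\]
and subspaces of dimension at most $22g$ with residuals at most $1$ on $X$, such
that every abstraction of width $r$ has simulation error greater than $\tau$.
\end{lemma}

\begin{proof}
Multiply each $P_h$ by $2^{-1/H}$. Now $\|P_h\|_p<1$, conditions (G1) and (G2) still
hold, and the gains exceed $2\tau+1$.

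\emph{Step 1: programs.} A program assigns an offset to each group. Writing $c_h$
for the vector of offsets of level $h$, it computes $t_0=\one$ and
$t_h=\ReLU(P_ht_{h-1}+c_h)$. We use two kinds of programs.

For $\omega\in\Omega$, take $c_h=(2D_h^\omega-I)\one-P_hD_{h-1}^\omega\one$. This is
constant on groups by (G1). All pre-activations are $\pm1$, and
$t_h=D_h^\omega\one$.

For each level $h$, we also take at most $2g+1$ \emph{test programs}. The first uses
the offsets of the schedule that closes nothing up to level $h$, and the offset
$-M_0$ afterwards. Each of the others differs from it by adding $1/2$ to the offset
of one group of level $h$ or, if $h$ is wide, of level $h-1$. The entries of $P_h$
have absolute value below $1$, so all pre-activations up to level $h$ are positive.
For large $M_0$, all later ones are negative.

Under every program, no pre-activation vanishes and $t_h\in F_h$ for all $h\ge1$.
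The differences of the vectors $t_h$ over the test programs of level $h$ span $F_h$.
Each group uses at most $8+2=10$ distinct offsets. Label them by the digits
$0,2,\dots,18$.

\emph{Step 2: a network that reads its program from the input.} We use digit
extraction, as in~\cite{bmm}. Let $\delta_{j,i}$ be the digit of group $i$ at level
$j$, or $0$ if there is no such group. For $i\in[g]$ and $0\le h<H$, put
\[
 y_{h,i}=\sum_{j>h}\delta_{j,i}\,20^{h-j}.
\]
This number lies in $[\delta/20,(\delta+1)/20)$, where $\delta=\delta_{h+1,i}$. On
each of these ten intervals, both $y_{h+1,i}=20y_{h,i}-\delta$ and the offset of
group $i$ at level $h+1$ are affine in $y_{h,i}$. Any function that is affine on
each interval is, on their union, a linear combination of the twenty functions
\[
 \ReLU\bigl(y-(\delta-\tfrac13)/20\bigr),\quad
 \ReLU\bigl(y-(\delta-\tfrac23)/20\bigr),\qquad\delta\in\{0,2,\dots,18\}.
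\]
To see this, match the intervals from left to right.

Layer $h$ consists of the \emph{data neurons} $t_h$ and, for $h<H$, of
\emph{control neurons} that hold these twenty functions of each $y_{h,i}$. Layer $0$
is the input. The control values of layer $h$ depend only on the offsets of later
levels. Their pre-activations never vanish, and they receive no weights from data
neurons.

If a control neuron is a linear combination of the other control neurons of its
layer on all programs, delete it and transfer its outgoing weights to them. We may
thus assume that the control neurons of each layer are linearly independent as
functions of the program. Finally, scale those of layer $h$ by $\Lambda^{H-h}$,
using the homogeneity of ReLU. As $\Lambda\to\infty$, all weights leaving control
neurons tend to zero. Fix $\Lambda$ so that every weight matrix $W_h$ has $p$-norm
at most $1$.

Let $X_0$ be the set of inputs that encode programs, and let $E_h$ be the span of
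the activations $z_h(x)$ for $x\in X_0$. The test programs of level $h$ share their
control values in layer $h$, so $F_h\oplus\{0\}\subseteq E_h$. With the independence
of the control neurons, this gives
\begin{equation}\label{eq:Eh}
 E_h=F_h\oplus\R^{\mathrm{control}},\qquad\dim E_h\le22g .
\end{equation}

\emph{Step 3: scaling.} Multiply all biases by $R>0$, and take
\[
 X=\{Rx,\ Rx+\mathbf e_i: x\in X_0,\ i\in[d_0]\},
\]
where $\mathbf e_i$ is a data coordinate. The activations on $Rx$ are $Rz_h(x)$.
Those on $Rx+\mathbf e_i$ are within distance $1$ of them, since all layers are
non-expansive. So all residuals are at most $1$.

Suppose that along a sequence $R\to\infty$ there are abstractions $(A_h^R)$ of width
$r$ with simulation error at most $\tau$. Passing to a subsequence, we may assume
that their bases do not depend on $R$. On $Rx$ and $Rx+\mathbf e_i$, their
pre-activations are within $O(1)$ of $R$ times the original pre-activations at $x$.
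For large $R$ they therefore have the same activation pattern $D_h(x)$. The
differences $w_h^R=\hat z_h(Rx+\mathbf e_i)-\hat z_h(Rx)$ thus satisfy
\begin{equation}\label{eq:diff}
 w_h^R=A_h^R\,D_h(x)W_h\,w_{h-1}^R,\qquad\|w_h^R\|_\infty\le2\tau+1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:big}
 \tilde z_h(Rx)/R\to z_h(x),\qquad A_h^R\,\tilde z_h(Rx)/R\to z_h(x).
\end{equation}

\emph{Step 4: the limit.} We show by induction on $h$ that, along a further
subsequence, $A_h^R$ converges to a matrix $A_h$ that fixes $E_h$ pointwise. Assume
this for the earlier layers. Let $x$ encode a schedule $\omega$ that closes nothing
in earlier wide levels. For $1\le j<h$, the vector
$D_j^\omega P_j\cdots D_1^\omega P_1\mathbf e_i$ lies in $F_j$. So~\eqref{eq:Eh}
and~\eqref{eq:diff} give
\[
 D_h(x)W_hw_{h-1}^R\to(D_h^\omega P_h\cdots D_1^\omega P_1\mathbf e_i,\;0).
\]
By~\eqref{eq:Eh} and (G2), these limits and the vectors $z_h(x)$, $x\in X_0$, span
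the whole layer. By~\eqref{eq:diff} and~\eqref{eq:big}, $A_h^R$ therefore maps a
family of vectors converging to a basis to a bounded family. Hence $A_h^R$ is
bounded. Take a convergent subsequence. Its limit fixes $E_h$ by~\eqref{eq:big},
which completes the induction.

Now let $B_h$ be the set of kept data neurons, and take a run of gain greater than
$2\tau+1$. Let $x$ encode its schedule, and let $\mathbf e_i$ be its initial vector.
The matrix $A_h$ reads only kept coordinates and fixes $(v_h,0)$. Hence
$A_h(D_h^\omega P_hv_{h-1},0)=(v_h,0)$. By~\eqref{eq:diff} and induction,
$w_h^R\to(v_h,0)$. This gives $\|v_H\|_\infty\le2\tau+1$, a contradiction. So every
sufficiently large $R$ has the required property. \qed
\end{proof}

\subsection{The Spectral Norm}

Let $K=\lceil704r/k\rceil$, $\kappa=\lfloor k/(44K)\rfloor$ and $g=2K\kappa$. For
small $c$ we have $44K\le k$, so $\kappa\ge k/(88K)$. Thus $22g\le k$ and
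$r\le\kappa K^2/8$.

\paragraph{Changing Signs}
The following device imitates the quantum Zeno effect~\cite{kwiat}. A \emph{sign
stage} acts on $K$ pairs of coordinates. It has $Z=100K$ narrow levels, each of
which rotates every pair by $\pi/Z$. Given $S\subseteq[K]$, close the second
coordinate of each pair $i\notin S$ at all these levels. The stage then maps pair
$i$ from $(t,0)$ to $(\sigma_it,0)$, where $\sigma_i=-1$ for $i\in S$, and otherwise
\[
 \sigma_i=\beta:=\cos^Z(\pi/Z)\ge1-\frac{\pi^2}{2Z}\ge1-\frac1{20K}.
\]

\paragraph{The Chain}
A \emph{block} maps a scalar $t$ to a scalar as follows.
\begin{enumerate}
\item Form $K$ pairs $(t/\sqrt K,0)$, and apply a sign stage.
\item Form a wide level with coordinates $(i,j)\in[K]^2$. Coordinate $(i,j)$
 receives the first entry of pair $i$, divided by $\sqrt K$. The groups are the
 columns $[K]\times\{j\}$.
\item Form $K$ pairs, where pair $i$ has the sum of row $i$ divided by $\sqrt K$ as
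 its first entry and $0$ as its second. Apply a sign stage.
\item Output the sum of the first entries, divided by $\sqrt K$.
\end{enumerate}
All matrices have spectral norm $1$. The chain consists of $\kappa$ parallel copies
of a sequence of $s$ blocks. For each of the $s$ positions, a schedule chooses a set
$S$ for both sign stages and at most one column to close. It makes the same choices
in all copies. Hence $|\Omega|=(2^K(K+1))^s\le4^{Ks}$ and $H\le204Ks$.

Condition (G1) holds because each row of a rotation has two non-zero entries, the
first entries of pairs are never closed, and each row of an array has at most one
closed coordinate. For (G2), close nothing in earlier blocks. In any one copy, the
wide level then receives multiples of $\sigma\otimes\one$ and of
$\sigma\otimes(\one-\mathbf e_j)$, for all $\sigma\in\{-1,\beta\}^K$ and all $j$.
These span $\R^{K\times K}$.

\paragraph{A Run of Large Gain}
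Fix the sets $B_h$. At each wide level, at least half of the copies have at most
$K^2/4$ kept coordinates. So some copy has this property in at least $s/2$ blocks.
Start the run in that copy. In its other blocks close nothing, which multiplies the
scalar by $1$.

In a block with this property, some column $j$ has kept set $S\times\{j\}$ with
$|S|\le K/4$. Use this $S$ and close column $j$. For incoming scalar $t$, take
\[
 v_{i,j'}=\frac tK\bigl(\sigma_i+\one[j'=j]\bigr).
\]
This vector lies in $F_h$. It agrees with the gated vector outside column $j$, and
both vanish on $S\times\{j\}$. It is therefore admissible. The block multiplies $t$
by
\[
 \frac1K\sum_i\sigma_i\Bigl(\sigma_i+\frac1K\Bigr)
 \ge\beta^2+\frac{3\beta-1}{4K}\ge1+\frac1{3K}.
\]
The gain is thus at least $(1+\frac1{3K})^{s/2}\ge\exp(s/(8K))$.

Take $s=\lfloor\log_2m/(4K)\rfloor$ and $\tau=\frac18m^{1/(32K^2)}-1$. If $\tau<0$,
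there is nothing to prove. Otherwise $s\ge1$, and the gain exceeds
$\frac12m^{1/(32K^2)}>4\tau+2$. Since $H\le51\cdot4^{Ks}$ and $g+1\le k/11$,
Lemma~\ref{lem:chain} gives
\[
 |X|\le102(g+1)^2\,4^{Ks}\le k^2\sqrt m\le m .
\]
The network has $O(\log m)$ layers of size at most $k^2$. As $K\le705r/k$, this
proves Theorem~\ref{th:lower}(a). \qed

\subsection{The Row-Sum Norm}

Let $K=\lfloor k/44\rfloor$, $g=2K$ and $J=\lceil8r/K\rceil$. For small $c$ we have
$2\le J\le K$.

\paragraph{The Chain}
For non-empty $T\subseteq[K]$, a \emph{step of type $T$} maps $\R^K$ to $\R^K$
through two levels. The first is wide. It holds $J$ copies of each coordinate in $T$
and one copy of each other coordinate. Its groups are the columns $T\times\{j\}$ and
the remaining singletons. The second level is narrow and averages the copies. A
\emph{phase of type $T$} consists of $4J2^K$ such steps.

A block copies a scalar to $K$ coordinates and applies one identity level. It then
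has one phase of each type, followed by a final phase of type $[K]$, and it outputs
the mean of the coordinates. The chain is a sequence of $s$ blocks. All matrices are
row-stochastic.

In each block, a schedule may close any coordinates of the first level. It may also
close one column in each of at most $8J$ wide levels. The number of choices per
block is at most $2^K(1+4J^24^K)^{8J}=2^{O(r)}$.

Condition (G1) holds: nothing is closed directly before a wide level, and the
entries of $P_hD_{h-1}^\omega\one$ lie in $\{0,1-1/J,1\}$. For (G2), close nothing
in earlier blocks, and leave only coordinate $i\in T$ open in the first level of the
current block. The vectors obtained with and without closing column $j$ differ by
the unit vector at $(i,j)$.

\paragraph{A Run of Large Gain}
Fix the sets $B_h$. In each step of type $T$, some column has kept set
$S\times\{j\}$ with $S\subseteq T$ and $|S|\le r/J\le K/8$. Within a phase, some set
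$S$ occurs in this way in at least $4J$ steps. Fix one such set, and call it the set
of the phase.

Suppose that the vector $t\in\R^K$ entering one of these steps equals $\alpha$ on
$S$. Close the corresponding column $j$. The vector
$P_ht-\alpha\one_{T\times\{j\}}$ lies in $F_h$ and agrees with the gated vector on
$B_h$. Choosing it makes the step map $t$ to $t-(\alpha/J)\one_T$, which equals
$\alpha(1-1/J)$ on $S$. Do this in $4J$ steps, and close nothing in the others. If
$t$ initially equals $1$ on $S$, the phase maps it to $t-\beta\one_T$, where now
\[
 \beta=1-(1-1/J)^{4J}>0.98 .
\]

Let $S_1$ be the set of the final phase of a block. Put $T=[K]\setminus S_1$, and
let $S_2$ be the set of the earlier phase of type $T$. By scaling, assume that the
incoming scalar is $1$. In the first level, close all coordinates outside
$S_1\cup S_2$. Use these two phases as above, and close nothing in the others. The
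first of them leaves the values on $S_1$ equal to $1$, so the final vector is
\[
 \one_{S_1\cup S_2}-\beta\one_T-\beta\one .
\]
Its mean is at most $\frac14-\frac{15}8\beta<-\frac32$.

The chain thus has a run of gain at least $(3/2)^s$. For $s$ large in terms of $k$,
Lemma~\ref{lem:chain} gives a network with $O_k(s)$ neurons and $|X|\le2^{C_1rs}$,
where $C_1$ is absolute, on which every abstraction of width $r$ has simulation
error at least $(4/3)^s$. Taking $s=\lfloor\log_2m/(C_1r)\rfloor$ proves
Theorem~\ref{th:lower}(b). \qed

\end{document}
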